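\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{hyperref}

\title{Lower Bounds for Direct Solutions to Tropical Chebyshev Approximation Problems with Two-Sided Boundary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lcp}{lcp}

\begin{document}

\maketitle

\begin{abstract}
We study the best Chebyshev approximation of a vector by a max-plus product $\bm{A}\bm{x}$, where $\bm{A}$ is an $m\times n$ matrix and $\bm{x}$ is bounded from below and from above. Direct solutions in vector form are known when $\bm{A}$ is the identity matrix or the upper bound is absent. We show that the general problem cannot be solved by the same means. A deterministic procedure that uses $\bm{A}$ only in products with vectors needs at least $\min\{m-1,\lfloor\log_{2}n\rfloor\}$ products in the worst case, and $\min\{m,\lfloor\log_{2}n\rfloor+2\}$ products suffice. With randomization, the number is of order $\log\min\{m,n\}$. Furthermore, no formula of fixed length solves the problem in all dimensions if it applies to matrices only sums, products, transposition, convergent Kleene stars, traces and spectral radii, whatever it does with vectors and scalars. A restriction of this kind is necessary, since we give a direct solution in which one matrix is conjugated.
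\\

\textbf{Key-Words:} tropical optimization problem, boundary constraint, Chebyshev approximation, direct solution, lower bound, matrix-vector complexity.
\\

\textbf{MSC (2020):} 90C24, 15A80, 41A50, 68Q17, 65K05
\end{abstract}

\section{Introduction}

The approximate solution of linear systems is one of the oldest topics of tropical (idempotent) mathematics. Motivated by job scheduling, Cuninghame-Green \cite{CG76,CG79} found best Chebyshev approximations for max-plus systems in closed form. Zimmermann \cite{Z84} imposed lower and upper bounds on the unknowns and solved the resulting problem by a threshold algorithm.

Much of the later work on tropical optimization aims to replace algorithms by direct solutions, that is, by short matrix-vector formulas that are valid in every dimension. Krivulin and Zimmermann \cite{KZ13} obtained such solutions for two cases of the problem in \cite{Z84}, one with the identity matrix and the other without the upper bound. Their formulas consist of tropical sums and products, conjugate transposition of vectors, and a square root. With the Kleene star and the spectral radius added, the same language covers further constraints and objective functions \cite{K13a,K13b}. For the problem of \cite{Z84} itself, the surveys \cite{K14a,K14b} record only the algorithm. We know of neither a later direct solution in vector form nor a lower bound that accounts for its absence.

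In this paper, we prove that the two solutions in \cite{KZ13} have no common extension in that language. First, we count the products of the $m\times n$ matrix with vectors and treat all other computation as free. Two products are enough without the upper bound. With it, the number that a deterministic procedure needs lies between $\min\{m-1,\lfloor\log_{2}n\rfloor\}$ and $\min\{m,\lfloor\log_{2}n\rfloor+2\}$, and the number for randomized procedures is of order $\log\min\{m,n\}$. Next, we show that convergent Kleene stars, traces and spectral radii do not lead to a formula of fixed length, provided that conjugation and the other nonlinear entrywise operations are confined to vectors and scalars. Finally, we give a formula of fixed length that departs from this rule exactly once. The lower bounds concern the form of a solution rather than its running time: entry by entry, the problem is solved in $O(mn)$ operations.

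The proofs rest on a family of instances whose upper bounds form a finite Cantor set. The rows of the matrix encode binary words, and a product of a row with an arbitrary vector reveals no more than the first position at which the word differs from one guess.

Several general ideas are borrowed. Matrix-vector products are an established measure of complexity over fields \cite{SWYZ19,DEM26}. The expressive power of conventional matrix languages, including the distinction between entrywise operations on vectors and on matrices, is studied in \cite{BGVW17,G18}. Our deterministic bounds use a resisting oracle in the sense of \cite{NY83}, and the randomized bound ends with the prefix-guessing argument known for the LeadingOnes problem \cite{DJW06}. A trade-off between rounds and size similar in shape to ours holds for linear programming in the streaming model \cite{AKZ19}.

Section~\ref{S-NPR} fixes the notation. Section~\ref{S-OP} states the problem, recalls the known solutions and defines the solution schemes. The lower bounds are proved in Section~\ref{S-LB}, and their sharpness is examined in Section~\ref{S-SB}. Section~\ref{S-E} contains numerical examples.

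\section{Notation and Preliminary Results}
\label{S-NPR}

The vector notation below is that of \cite{KZ13,K14a}. General background can be found in \cite{CG79,B10}.

\subsection{Idempotent Semifield}

We work in the semifield $\mathbb{R}_{\max,+}$, which is the set $\mathbb{X}=\mathbb{R}\cup\{-\infty\}$ with the operations $x\oplus y=\max\{x,y\}$ and $x\otimes y=x+y$. Since the proofs involve numerical estimates, scalar formulas are written in ordinary arithmetic. In particular, $0$ is the real number zero, powers have their usual meaning, and the tropical square root of $x$ appears as $x/2$.

\subsection{Matrix and Vector Algebra}

Bold letters denote matrices and vectors over $\mathbb{X}$. Their sums $\bm{A}\oplus\bm{B}$, products $\bm{A}\bm{B}$ and scalar multiples $t\otimes\bm{A}$ are always tropical, and $\bm{A}\wedge\bm{B}$ is the entrywise minimum. A vector is regular if all its entries are finite. A matrix is regular if every row and every column has a finite entry. The vector $\bm{e}$ has all entries equal to $0$. The matrix $\diag(\bm{x})$ has the entries of $\bm{x}$ on the diagonal and $-\infty$ elsewhere.

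The conjugate transpose $\bm{x}^{-}$ of a vector is obtained by transposing it and changing the sign of each finite entry. Thus $\bm{x}^{-}\bm{y}=\max_{i}(y_{i}-x_{i})$ for regular $\bm{x}$. The conjugate transpose of a matrix is defined in the same way, and is used only in Theorem~\ref{T-direct}.

For a square matrix $\bm{M}$, the trace $\tr\bm{M}$ is the largest diagonal entry, and the spectral radius $\lambda(\bm{M})$ is the largest mean weight of a cycle in the digraph of $\bm{M}$, or $-\infty$ if there is no cycle. The Kleene star $\bm{M}^{\ast}=\bm{I}\oplus\bm{M}\oplus\bm{M}^{2}\oplus\cdots$, where $\bm{I}=\diag(\bm{e})$, is considered defined only when it converges, that is, when $\lambda(\bm{M})\leq0$.

\subsection{Matrix Expressions}

An \emph{expression} $\bm{E}$ in a matrix variable $\bm{A}$ is built from $\bm{A}$, $\bm{A}^{T}$ and constant matrices of arbitrary sizes by means of sums, products and Kleene stars. Its \emph{cost} is the number of occurrences of $\bm{A}$ and $\bm{A}^{T}$. Transposes and constant scalar multiples of expressions, as well as block matrices of expressions, can be rewritten as expressions at no extra cost. Every expression is nondecreasing in $\bm{A}$.

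We need the usual translation of rational expressions into weighted graphs.

\begin{lemma}
\label{L-graph}
For every expression $\bm{E}$, there is a weighted digraph with input and output nodes that has the following properties.
\begin{enumerate}[(i)]
\item Each occurrence $\alpha$ of $\bm{A}$ has its own block of row nodes $(\alpha,i)$ and column nodes $(\alpha,j)$, with arcs of weight $a_{ij}$ from the column nodes to the row nodes. Each occurrence of $\bm{A}^{T}$ has such a block with the arcs reversed. All other arcs have constant weights.
\item If $\bm{E}$ is defined at $\bm{A}$, then no cycle has positive weight, and the entry $(i,j)$ of $\bm{E}$ is the largest weight of a walk from input $j$ to output $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
A single matrix is represented by its bipartite graph. For a sum or a product, connect the two graphs in parallel or in series by arcs of weight $0$. For $\bm{M}^{\ast}$, add a return arc from each output of the graph of $\bm{M}$ to the corresponding input. Then add new inputs and outputs, with arcs from each new input to the corresponding old input and new output, and from each old output to the corresponding new output. All added arcs have weight $0$.

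A cycle that uses return arcs weighs no more than a closed walk in the digraph of $\bm{M}$, and hence at most $0$. Both properties follow by induction.
\end{proof}

We call the blocks of $\bm{A}$ \emph{forward} and those of $\bm{A}^{T}$ \emph{backward}.

\section{Optimization Problems}
\label{S-OP}

Let $\bm{A}\in\mathbb{X}^{m\times n}$ be a regular matrix, let $\bm{p},\bm{q}\in\mathbb{X}^{m}$ and $\bm{h}\in\mathbb{X}^{n}$ be regular vectors, and let $\bm{g}\leq\bm{h}$. These assumptions hold throughout. We seek regular vectors $\bm{x}$ that
\begin{equation}
\begin{aligned}
&\text{minimize}&&\bm{q}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{p},
\\
&\text{subject to}&&\bm{g}\leq\bm{x}\leq\bm{h},
\end{aligned}
\label{P}
\end{equation}
and denote the minimum by $\mu$. For $\bm{q}=\bm{p}$, the objective function is the Chebyshev distance from $\bm{A}\bm{x}$ to $\bm{p}$, and \eqref{P} is the problem of \cite{Z84}. All our lower bounds hold already in this case.

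\subsection{Known Solutions and a Parametric Form}

Put $\bm{u}=(\bm{q}^{-}\bm{A})^{-}$. It is shown in \cite{KZ13} that, for $\bm{A}=\bm{I}$,
\begin{equation}
\mu=\max\{(\bm{q}^{-}\bm{p})/2,\ \bm{q}^{-}\bm{g},\ \bm{h}^{-}\bm{p}\}.
\label{E-KZ1}
\end{equation}
If the matrix is arbitrary but the upper bound is removed, then, by the same paper, the minimum is attained at $\mu\otimes\bm{u}$, where
\begin{equation}
\mu=\max\{((\bm{A}\bm{u})^{-}\bm{p})/2,\ \bm{q}^{-}\bm{A}\bm{g}\}.
\label{E-KZ2}
\end{equation}

To treat the general case, we define, for real $t$,
$$
\bm{x}(t)=(t\otimes\bm{u})\wedge\bm{h},
\qquad
F_{i}(t)=p_{i}-(\bm{A}\bm{x}(t))_{i},
\qquad
F(t)=\max_{i}F_{i}(t).
$$
The functions $F_{i}$ and $F$ are finite, continuous and nonincreasing. They therefore have unique fixed points $\Delta_{i}$ and $\Delta=\max_{i}\Delta_{i}$, and the inequality $F_{i}(t)\leq t$ is equivalent to $t\geq\Delta_{i}$. The next lemma is a routine application of residuation and of the threshold idea of \cite{Z84}, and we claim no novelty for it.

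\begin{lemma}
\label{L-param}
The minimum in \eqref{P} is $\mu=\Delta\oplus\bm{q}^{-}\bm{A}\bm{g}$, and it is attained at $\bm{x}(\mu)$. Moreover,
\begin{equation}
\Delta_{i}=\min_{j:\,a_{ij}>-\infty}\max\{(p_{i}-a_{ij}-u_{j})/2,\ p_{i}-a_{ij}-h_{j}\}.
\label{E-Deltai}
\end{equation}
\end{lemma}

\begin{proof}
The conditions $\bm{q}^{-}\bm{A}\bm{x}\leq t$ and $\bm{x}\leq\bm{h}$ together mean that $\bm{x}\leq\bm{x}(t)$. The conditions $\bm{x}\geq\bm{g}$ and $(\bm{A}\bm{x})^{-}\bm{p}\leq t$ are preserved when $\bm{x}$ increases. Hence some feasible vector has value at most $t$ if and only if $\bm{x}(t)$ is such a vector. This amounts to $\bm{g}\leq t\otimes\bm{u}$ and $F(t)\leq t$, that is, to $t\geq\bm{q}^{-}\bm{A}\bm{g}$ and $t\geq\Delta$.

Finally, $F_{i}(t)\leq t$ holds exactly when $p_{i}-a_{ij}-\min\{t+u_{j},h_{j}\}\leq t$ for some $j$. Solving for $t$ gives \eqref{E-Deltai}.
\end{proof}

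Formula \eqref{E-Deltai} solves the problem in $O(mn)$ operations, but, unlike \eqref{E-KZ2}, it applies a nonlinear function to each entry of the matrix. We ask whether this can be avoided.

\subsection{Solution Schemes}

Fix $m$ and $n$. A scheme is given $\bm{p}$, $\bm{q}$, $\bm{g}$ and $\bm{h}$, and learns about $\bm{A}$ only through queries. Each query, and the final output, may be an arbitrary function of everything the scheme has seen. A scheme \emph{solves} problem \eqref{P} if it always returns $\mu$, or always returns an optimal vector. The schemes that we construct return both.

In a \emph{product scheme}, a query is a product $\bm{A}\bm{x}$ with $\bm{x}\in\mathbb{X}^{n}$, or $\bm{A}^{T}\bm{y}$ with $\bm{y}\in\mathbb{X}^{m}$. For example, \eqref{E-KZ2} takes the two queries $\bm{q}^{-}\bm{A}$ and $\bm{A}\bm{u}$. Schemes are deterministic unless they are called randomized.

An \emph{extended scheme} works in rounds. In each round, it submits a finite list of queries of the following kinds:
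\begin{itemize}
\item the value of an expression that has one column and any number of rows;
\item the trace or the spectral radius of a square expression.
\end{itemize}
The constants in the expressions may depend on the answers from earlier rounds, and all stars must be defined at the input matrix. The cost of a round or of a run is the total cost of its expressions.

Extended schemes are designed to cover direct solutions of the following form. A \emph{vector formula} of length $N$ is a list of $N$ assignments. Each of them defines a scalar, a vector or a matrix from the data and the earlier variables by one of these operations:
\begin{enumerate}[(a)]
\item a sum or a product of two operands, a scalar multiple, a transpose, a Kleene star, a trace or a spectral radius;
\item an arbitrary function of any number of scalars and vectors.
\end{enumerate}
Item (b) includes conjugation of vectors, roots, entrywise minima of vectors, case distinctions, and the formation of matrices such as $\diag(\bm{x})$. Both \eqref{E-KZ1} and \eqref{E-KZ2} are vector formulas whose length does not depend on the dimensions. Conjugation and sparsification of the data matrix, which occur in some other solutions \cite{K14a,K17}, are not among the operations.

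\section{Lower Bounds}
\label{S-LB}

All the lower bounds come from one family of instances, which we describe first.

\subsection{A Family of Instances}

Let $k\geq1$. For a binary word $v=v_{1}\dots v_{d}$ of length $|v|=d\leq k$, denote by $[v]$ the set of words of length $k$ that begin with $v$, and put
$$
\ell(v)=4\sum_{i=1}^{d}v_{i}5^{k-i},
\qquad
r(v)=\ell(v)+5^{k-d},
\qquad
J(v)=[\ell(v),r(v)].
$$
The intervals $J(v0)$ and $J(v1)$ are the first and the last fifth of $J(v)$. Words of length $k$ are ordered lexicographically, which agrees with the order of the numbers $\ell(w)$.

We index $n=2^{k}$ columns by the words $j$ of length $k$ and set $h_{j}=\ell(j)$. For words $w$ and $j$ of length $k$, let $\theta(w,j)=\ell(w)$ if $j=w$. Otherwise, let $\theta(w,j)=r(v)$, where $v$ is the shortest prefix of $w$ that is not a prefix of $j$. Define the row vector $\bm{a}_{w}=(-b(w,j))_{j}$, where
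$$
b(w,j)=\theta(w,j)+\min\{\theta(w,j),h_{j}\}.
$$

The second part of the next lemma is the key property of these rows.

\begin{lemma}
\label{L-rows}
The following statements hold.
\begin{enumerate}[(i)]
\item If $w\leq w'$, then $\bm{a}_{w}\geq\bm{a}_{w'}$.
\item For every $\bm{x}\in\mathbb{X}^{n}$, there is a word $\zeta(\bm{x})$ of length $k$ such that, whenever $v$ is not a prefix of $\zeta(\bm{x})$, the product $\bm{a}_{w}\bm{x}$ is the same for all $w\in[v]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $j$. The words of length $k$ are partitioned into the sets $[v]$, where $v$ is either $j$ itself or a nonempty prefix of $j$ with its last letter changed. On each such set, the function $\theta(\cdot,j)$ is constant, with value in $J(v)$. These intervals are disjoint and are ordered in the same way as the sets. Hence $\theta(w,j)$, and with it $b(w,j)$, is nondecreasing in $w$.

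(ii) Call $v$ \emph{settled} if $\bm{a}_{w}\bm{x}=\max_{j}(x_{j}-b(w,j))$ is constant for $w\in[v]$. We show that, for every $v$ with $|v|<k$, at least one of $v0$ and $v1$ is settled. Put
$$
l=\ell(v),
\qquad
\delta=5^{k-|v|-1},
\qquad
\xi_{0}=\max_{j\in[v0]}x_{j},
\qquad
\xi_{1}=\max_{j\in[v1]}x_{j}.
$$

For $j\notin[v]$, the number $b(w,j)$ is the same for all $w\in[v]$, so only the columns $j\in[v]$ need attention. If $w$ and $j$ have a common prefix $v'$, then both $\theta(w,j)$ and $h_{j}$ lie in $J(v')$. Together with $r(v0)=l+\delta$ and $r(v1)=l+5\delta$, this gives the following values and bounds for $b=b(w,j)$:
$$
\begin{array}{c|cc}
 & j\in[v0] & j\in[v1]
\\
\hline
w\in[v0] & b\geq2l & b=2l+2\delta
\\
w\in[v1] & \quad b=l+5\delta+h_{j}\leq2l+6\delta\quad & b\geq2l+8\delta
\end{array}
$$

Suppose that $\xi_{1}\geq\xi_{0}+2\delta$. For every $w\in[v0]$, the maximum over $j\in[v]$ then equals $\xi_{1}-2l-2\delta$, so $v0$ is settled.

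Otherwise, $\xi_{1}-2l-8\delta<\xi_{0}-2l-6\delta$. For every $w\in[v1]$, the maximum over $j\in[v]$ is then attained on $[v0]$, where $b(w,j)$ does not depend on $w$. Thus $v1$ is settled.

We now build $\zeta(\bm{x})$ letter by letter, each time choosing a letter such that the other choice gives a settled word. A word that is not a prefix of $\zeta(\bm{x})$ begins with a settled word, and so is settled itself.
\end{proof}

Given words $w_{1},\dots,w_{m-1}$ of length $k$, consider the instance of \eqref{P} with the above vector $\bm{h}$ and
\begin{equation}
\bm{A}=\begin{pmatrix}\bm{e}^{T}\\ \bm{a}_{w_{1}}\\ \vdots\\ \bm{a}_{w_{m-1}}\end{pmatrix},
\qquad
\bm{p}=\bm{q}=\bm{e},
\qquad
\bm{g}=\bm{e}.
\label{E-inst}
\end{equation}
The rows are numbered from $0$. All data are integers of absolute value at most $2\cdot5^{k}$, which is polynomial in $n$.

\begin{lemma}
\label{L-value}
The minimum for instance \eqref{E-inst} is $\mu=\max_{i}\ell(w_{i})$, and every optimal vector satisfies $\max_{j}x_{j}=\mu$.
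\end{lemma}

\begin{proof}
Since $b(w,j)\geq0$, we have $\bm{u}=\bm{e}$, $\bm{q}^{-}\bm{A}\bm{g}=0$ and $\Delta_{0}=0$. By considering the cases $\theta(w,j)\leq h_{j}$ and $\theta(w,j)>h_{j}$, we find that
$$
\max\{b(w,j)/2,\ b(w,j)-h_{j}\}=\theta(w,j).
$$
This value is $\ell(w)$ for $j=w$, and is at least $r(w)>\ell(w)$ for $j\neq w$. Lemma~\ref{L-param} yields $\Delta_{i}=\ell(w_{i})$ and the stated minimum.

Let $\bm{x}$ be optimal, and let $w$ be the largest of the words $w_{i}$. Row $0$ shows that $x_{j}\leq\mu$ for all $j$. The row $\bm{a}_{w}$ shows that, for some $j$,
$$
b(w,j)\leq\mu+x_{j}\leq\mu+\min\{\mu,h_{j}\}.
$$
This forces $\theta(w,j)\leq\mu$, and hence $j=w$. As $b(w,w)=2\mu$, we obtain $x_{w}=\mu$.
\end{proof}

On these instances an optimal vector reveals $\mu$, so it is enough to consider schemes that return $\mu$.

A scheme for $n>2^{k}$ columns also gives one for $2^{k}$ columns. Indeed, repeating a column together with its bounds leaves the minimum unchanged and replaces $\bm{A}$ by $\bm{A}\bm{D}$ with a constant matrix $\bm{D}$. The number and the cost of the queries are unaffected, and an optimal vector $\bm{x}$ of the larger instance gives the optimal vector $\bm{D}\bm{x}$ of the smaller one. We may therefore assume $n=2^{k}$ in the proofs.

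\subsection{Matrix-Vector Products}

We answer the queries of a scheme while keeping part of the instance undecided. A \emph{position} consists of a word $v$ with $|v|\leq k$, a set $L\subseteq\{1,\dots,m-1\}$ of \emph{free} rows, and fixed words $w_{i}\leq\min[v]$ for the other rows $i\geq1$. Its \emph{family} consists of the instances \eqref{E-inst} in which the free rows carry arbitrary words from $[v]$. Initially, $v$ is empty and all rows $i\geq1$ are free.

There are two moves. We may extend $v$, or we may \emph{fix} a free row by giving it the word $\min[v]$. Each move leads to a position whose family is contained in the previous one. By Lemma~\ref{L-value}, the minimum $\mu$ is not constant on the family as long as $L\neq\emptyset$ and $|v|<k$.

\begin{theorem}
\label{T-det}
Let $m,n\geq2$. Every deterministic product scheme that solves problem \eqref{P} makes at least $\min\{m-1,\lfloor\log_{2}n\rfloor\}$ queries on some input.
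\end{theorem}

\begin{proof}
Take $k=\lfloor\log_{2}n\rfloor$. We respond to each query by one move that makes the answer constant on the family, and then give this answer.

For a query $\bm{A}\bm{x}$, extend $v$ by one letter so that the new word is not a prefix of $\zeta(\bm{x})$. The answer is constant by Lemma~\ref{L-rows}(ii).

For a query $\bm{A}^{T}\bm{y}$, fix a free row $i$ with the largest $y_{i}$. By Lemma~\ref{L-rows}(i), we have $y_{i}\otimes\bm{a}_{w_{i}}\geq y_{i'}\otimes\bm{a}_{w_{i'}}$ for every row $i'$ that remains free. These rows therefore do not affect the answer.

After fewer than $\min\{m-1,k\}$ queries, we still have $L\neq\emptyset$ and $|v|<k$. Two instances with different minima are then consistent with all answers.
\end{proof}

The proof also limits approximate solutions. After $T<\min\{m-1,k\}$ queries, the family contains instances whose minima differ by at least $5^{k-T}-1\geq4\cdot5^{k-T-1}$. Dividing all data by $2\cdot5^{k}$, we see that the worst-case error in $\mu$ is at least $5^{-T-1}$ for data in $[-1,1]$.

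A logarithmic bound persists when the scheme may make random choices.

\begin{theorem}
\label{T-rand}
Let $m\geq3$ and $n\geq2$. Suppose that a randomized product scheme makes at most $T$ queries and solves each instance of problem \eqref{P} with probability greater than $1/2$. Then
$$
T\geq\tfrac{1}{2}\lfloor\log_{2}\min\{m-1,n\}\rfloor.
$$
\end{theorem}

\begin{proof}
Take $k=\lfloor\log_{2}\min\{m-1,n\}\rfloor$. Label $2^{k}$ of the rows $1,\dots,m-1$ by the words of length $k$, and give the word $0\dots0$ to the rest of these rows. Write $\lcp$ for the length of the longest common prefix of two words.

Choose words $\gamma$ and $w$ of length $k$ independently and uniformly at random. For the row labeled $i$, let $w_{i}$ consist of the first $\lcp(i,\gamma)$ letters of $w$ followed by zeros. Then $w_{i}$ is nondecreasing in $\lcp(i,\gamma)$, and $\mu=\ell(w)$. By averaging, it suffices to bound the success probability of a deterministic scheme on this random instance.

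We attach a guess to each query. For $\bm{A}\bm{x}$, it is the guess $\zeta=\zeta(\bm{x})$ at $w$, and we put $D=\lcp(\zeta,w)$. For $\bm{A}^{T}\bm{y}$, it is the guess $\zeta$ at $\gamma$, where $\zeta$ is a label with the largest $y_{\zeta}$, and we put $D=\lcp(\zeta,\gamma)$.

If $D<k$, then the first $D+1$ letters of $\gamma$ and $w$ determine the answer. Indeed, they determine which rows have $\lcp(i,\gamma)\leq D$, and also the words of these rows. Consider the other labeled rows. For a query $\bm{A}\bm{x}$, their words begin with the first $D+1$ letters of $w$, which do not form a prefix of $\zeta$, so Lemma~\ref{L-rows}(ii) applies. For a query $\bm{A}^{T}\bm{y}$, they satisfy $w_{i}\geq w_{\zeta}$ and $y_{i}\leq y_{\zeta}$, so they are dominated by row $\zeta$.

We now uncover the pairs of letters of $\gamma$ and $w$ from left to right. At each query, we continue until its guess disagrees with an uncovered letter or all letters are uncovered. If the guess already disagrees, nothing is uncovered. The uncovered letters thus determine all answers so far, and hence the next guess. We treat the output as a last guess at $w$, chosen arbitrarily if the output is not of the form $\ell(\zeta)$.

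Given the past, each newly uncovered pair contradicts the current guess with probability $1/2$. Record these events by $k$ independent fair bits, using auxiliary bits for the pairs that are never uncovered. Each guess accounts for at most one recorded contradiction. If the output is correct, then all pairs are uncovered and the last guess accounts for none. The success probability is therefore at most $2^{-k}\sum_{i\leq T}\binom{k}{i}$, which does not exceed $1/2$ when $T<k/2$.
\end{proof}

\subsection{Kleene Stars, Traces and Spectral Radii}

A single Kleene star contains arbitrarily long products, so Theorem~\ref{T-det} does not apply to extended schemes. The next lemma shows that a few moves still suffice, because equal rows form a block of rank one that an optimal path has to cross only once. For $s\geq1$, put
$$
c(s)=\lfloor2\log_{2}s\rfloor+1.
$$

\begin{lemma}
\label{L-round}
Consider a position and a round of queries of cost $s\geq1$ that are defined on its family. Suppose that $|L|>2s$ and $|v|+c(s)\leq k$. Then all answers can be made constant on the family by fixing at most $2s$ rows and extending $v$ by at most $c(s)$ letters.
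\end{lemma}

\begin{proof}
Stack the vector queries of the round into one. We show that a trace or a spectral radius of cost $s$ is handled by fixing at most $s$ rows, and a vector query of cost $s$ by fixing at most $2s$ rows and adding $c(s)$ letters. The lemma then follows by treating the queries in turn. Queries of cost zero need no moves.

Let $\bm{E}$ be the expression in the query and $G$ its graph from Lemma~\ref{L-graph}. Put $\bar{\bm{a}}=\bm{a}_{\min[v]}$, and let $\bar{\bm{A}}$ be the matrix of the current family in which all free rows equal $\bar{\bm{a}}$. By Lemma~\ref{L-rows}(i), every matrix of the family satisfies $\bm{A}\leq\bar{\bm{A}}$.

At $\bar{\bm{A}}$, the arcs of the free rows in a block $\alpha$ can be routed through one new node $o_{\alpha}$, which we call a \emph{hub}. In a forward block, we replace them by arcs of weight $\bar{a}_{j}$ from the column nodes $(\alpha,j)$ to $o_{\alpha}$, and arcs of weight $0$ from $o_{\alpha}$ to the row nodes $(\alpha,i)$ with $i\in L$. In a backward block, we reverse these arcs. An arc between a hub and a row node is a \emph{spoke} of that row. The resulting graph $\bar{G}$ has the same walk weights between the old nodes as $G$, and so has no positive cycles. Each passage through a hub uses one spoke.

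\emph{Trace.} If $\tr\bm{E}(\bar{\bm{A}})=-\infty$, the answer is constant by monotonicity. Otherwise, the trace is attained on a simple path in $\bar{G}$ from an input to the corresponding output. Fix the rows of its at most $s$ spokes. The path then keeps its weight throughout the new family, and $\bm{A}\leq\bar{\bm{A}}$ excludes a larger trace.

\emph{Spectral radius.} In the same way, we may assume that $\lambda=\lambda(\bm{E}(\bar{\bm{A}}))$ is finite. Add to $\bar{G}$ an arc of weight $-\lambda$ from each output to the corresponding input. The new graph has no positive cycles, and has a closed walk of weight $0$ that uses an added arc. Splitting this walk into simple cycles, we find a simple cycle of weight $0$ with an added arc. Fix the rows of its at most $s$ spokes. Then $\lambda(\bm{E}(\bm{A}))\geq\lambda$ on the new family, and monotonicity gives equality.

\emph{Vector, backward blocks.} The graph now has one input. Take a tree of maximum-weight paths from the input in $\bar{G}$, and keep only its paths to the reachable hubs. Let $\pi_{\alpha}$ be the weight of the path to $o_{\alpha}$.

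At most $s$ arcs of this subtree enter a hub. Each arc of the subtree that leaves a hub leads on to a next hub, and different arcs lead to different next hubs, since paths in a tree are unique. The subtree therefore contains at most $2s$ spokes. Fix their rows, and let $L'$ be the set of rows that remain free.

For every matrix of the new family, the arcs of the rows $L'$ in backward blocks can be deleted from $G$ without changing the answer. To see this, take a walk from the input that uses such arcs, and let the last of them end at the column node $(\alpha,j)$. Since $\bm{A}\leq\bar{\bm{A}}$, the walk up to this point weighs at most $\pi_{\alpha}+\bar{a}_{j}$. The tree path to $o_{\alpha}$, followed by the arc to $(\alpha,j)$, corresponds to a walk in $G$ that has exactly this weight and uses no block arc of the rows $L'$. We substitute it for the initial part of the given walk.

\emph{Vector, forward blocks.} Let $G_{0}$ be obtained from $G$ by deleting the arcs of the rows $L'$ in all blocks. Its weights are constant on the family. For each forward block $\alpha$, let $x^{\alpha}_{j}$ be the largest weight of a walk in $G_{0}$ from the input to the column node $(\alpha,j)$. For each other forward block $\beta$, let $x^{\alpha\beta}_{j}$ be the largest weight of a walk in $G_{0}$ from any of the row nodes $(\beta,i)$, $i\in L'$, to $(\alpha,j)$. This defines at most $s^{2}$ vectors $\bm{x}^{\alpha},\bm{x}^{\alpha\beta}\in\mathbb{X}^{n}$.

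Since $2^{c(s)}>s^{2}$, we can extend $v$ by $c(s)$ letters to a word $v'$ that is not a prefix of any of the words $\zeta(\bm{x}^{\alpha})$ and $\zeta(\bm{x}^{\alpha\beta})$. By Lemma~\ref{L-rows}(ii), all the numbers $\bm{a}_{w}\bm{x}^{\alpha}$ and $\bm{a}_{w}\bm{x}^{\alpha\beta}$ are constant for $w\in[v']$.

Suppose first that all rows in $L'$ carry the same word $w\in[v']$. Add their arcs in the forward blocks to $G_{0}$, routed through hubs as before, with $\bm{a}_{w}$ in place of $\bar{\bm{a}}$. By the previous step, this graph yields the answer. Each finite entry of the answer is attained on a simple path, which the hubs cut into pieces. The best piece from the input to $o_{\alpha}$ weighs $\bm{a}_{w}\bm{x}^{\alpha}$, and the best piece from $o_{\beta}$ to $o_{\alpha}$ weighs $\bm{a}_{w}\bm{x}^{\alpha\beta}$. The weights of the pieces that end at an output do not depend on $w$. Hence the answer is the same for all $w\in[v']$.

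Finally, every matrix of the new family lies between the two matrices whose free rows all carry $\max[v']$ or all carry $\min[v']$. By monotonicity, it gives the same answer.
\end{proof}

We can now bound the cost of a scheme and relate it to the number of rounds.

\begin{theorem}
\label{T-ext}
Let $m,n\geq2$ and $k=\lfloor\log_{2}n\rfloor$. Suppose that an extended scheme solves problem \eqref{P} in at most $d$ rounds at a cost of at most $S$. Then either $S\geq(m-1)/2$, or
$$
S\geq2k/3
\qquad\text{and}\qquad
(2S^{2})^{d}\geq2^{k}.
$$
\end{theorem}

\begin{proof}
Let $2S<m-1$, and disregard rounds of cost zero. Answer the rounds, of costs $s_{1},s_{2},\dots$, by Lemma~\ref{L-round} for as long as $c(s_{1})+\dots+c(s_{t})<k$. The rounds met in this way belong to a run on an actual instance, so their total cost is at most $S$, and there are always enough free rows.

The scheme cannot stop during this process, because $L\neq\emptyset$ and $|v|<k$. Hence $c(s_{1})+\dots+c(s_{t})\geq k$ for some $t\leq d$ with $s_{1}+\dots+s_{t}\leq S$. The two bounds follow from the inequalities $c(s)\leq3s/2$ and $2^{c(s)}\leq2s^{2}$, which hold for all integers $s\geq1$.
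\end{proof}

For square matrices, the cost is thus at least logarithmic in $n$, and at least of order $n^{1/(2d)}$ for a fixed number $d$ of rounds. This has the following consequence for direct solutions.

\begin{corollary}
\label{C-formula}
If a vector formula of length $N\geq1$ gives the minimum, or an optimal vector, for all instances of problem \eqref{P} with $m=n\geq2$, then
$$
N(2N+3)\geq\lfloor\log_{2}n\rfloor.
$$
In particular, no vector formula of fixed length solves the problem in all dimensions, even for $\bm{q}=\bm{p}$ and finite integer data.
\end{corollary}

\begin{proof}
We simulate the formula by an extended scheme that knows the value of each scalar and vector variable, and keeps each matrix variable as an expression in $\bm{A}$. An assignment of type (b) needs no query. An assignment of type (a) at step $t$ involves an expression of cost at most $2^{t}$, and needs one round if its result is a scalar or a vector.

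We may thus apply Theorem~\ref{T-ext} with $d=N$ and $S=2^{N+1}-2$. The first alternative gives $n<2^{N+2}$, and the second gives $k\leq N(2N+3)$. Since $N+2\leq N(2N+3)$, the claim holds in both cases. Only the instances \eqref{E-inst}, possibly with repeated columns, have been used.
\end{proof}

\section{Sharpness of the Bounds}
\label{S-SB}

The upper bounds use the breakpoints $\eta_{j}=h_{j}-u_{j}$ of the function $\bm{x}(t)$. Once $\Delta$ has been located between two breakpoints, it is given by a vector formula.

\begin{lemma}
\label{L-interp}
Suppose that $-\infty\leq\sigma\leq\Delta\leq\tau\leq+\infty$, and that no breakpoint lies strictly between $\sigma$ and $\tau$. Then
$$
\Delta=\max_{i}\min\{F_{i}(\sigma),\ (F_{i}(\tau)+\tau)/2\},
$$
where a term that corresponds to an infinite endpoint is omitted.
\end{lemma}

\begin{proof}
If $\eta_{j}\leq\sigma$, then $x_{j}(t)=h_{j}$ between $\sigma$ and $\tau$. If $\eta_{j}\geq\tau$, then $x_{j}(t)=t+u_{j}$ there. With the same convention on infinite endpoints, it follows that
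$$
\bm{x}(\Delta)=\bm{x}(\sigma)\oplus\bigl((\Delta-\tau)\otimes\bm{x}(\tau)\bigr).
$$
Multiplication by $\bm{A}$ gives
$$
F_{i}(\Delta)-\Delta=\min\{F_{i}(\sigma)-\Delta,\ F_{i}(\tau)+\tau-2\Delta\}.
$$
The maximum over $i$ of the left side is $0$. Halving the second term on the right does not change the sign of the minimum, so the maximum over $i$ remains $0$. This is the assertion.
\end{proof}

\subsection{Schemes with Few Products}

The next result matches Theorem~\ref{T-det} to within two queries, and Theorem~\ref{T-rand} to within a constant factor.

\begin{theorem}
\label{T-upper}
The minimum and an optimal vector in problem \eqref{P} can be found
\begin{enumerate}[(i)]
\item deterministically, with at most $\min\{m,\lfloor\log_{2}n\rfloor+2\}$ products;
\item deterministically, in $d\geq2$ rounds with at most $1+(d-1)(n+1)^{1/(d-1)}$ products in total;
\item by a randomized scheme that never errs and makes at most $3+2\ln m$ products on average.
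\end{enumerate}
\end{theorem}

\begin{proof}
The rows of $\bm{A}$ can be read with $m$ products. In all other cases, we begin with the product $\bm{q}^{-}\bm{A}$, which gives $\bm{u}$, the breakpoints and $\bm{q}^{-}\bm{A}\bm{g}$. By Lemma~\ref{L-param}, it remains to find $\Delta$.

Sort the breakpoints. The product $\bm{A}\bm{x}(\eta_{j})$ yields all values $F_{i}(\eta_{j})$ and decides whether $\eta_{j}<\Delta$. Bisection finds the number of breakpoints below $\Delta$ with $\lceil\log_{2}(n+1)\rceil=\lfloor\log_{2}n\rfloor+1$ products. In doing so, it tests the last breakpoint below $\Delta$ and the first one not below $\Delta$, whenever they exist. Lemma~\ref{L-interp} then gives $\Delta$ without further queries, which proves (i).

For (ii), divide the remaining range into $\lceil(n+1)^{1/(d-1)}\rceil$ nearly equal parts in each of the $d-1$ rounds.

For (iii), we use the familiar random search for a maximum (see, e.g., \cite{C99}). Start with all rows as candidates. Read a uniformly chosen candidate row $i$, compute $t=\Delta_{i}$ by \eqref{E-Deltai}, and query $\bm{A}\bm{x}(t)$. The new candidates are the rows $i'$ with $F_{i'}(t)>t$, that is, with $\Delta_{i'}>t$. If there are none, then $\Delta=t$.

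Order the rows by nonincreasing $\Delta_{i}$. The row in place $l$ is read only if it is the first one read among the first $l$ rows, which has probability at most $1/l$. The expected number of steps is thus at most $1+\ln m$, and each step takes two products.
\end{proof}

By Markov's inequality, stopping the scheme in (iii) after $9+6\ln m$ products leaves a success probability of at least $2/3$. For $m\geq3$ and $n\geq2$, the randomized complexity is therefore $\Theta(\log\min\{m,n\})$. Likewise, Theorem~\ref{T-ext} and part (ii) show that, for square matrices and fixed $d\geq2$, the least cost of an extended scheme with $d$ rounds is $n^{\Theta(1/d)}$.

\subsection{A Direct Solution with One Conjugate Matrix}

We finally show that Corollary~\ref{C-formula} fails as soon as a single matrix may be conjugated. Every step below is allowed in a vector formula, except for the conjugation of $\bm{A}\bm{V}$.

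\begin{theorem}
\label{T-direct}
Let $\bm{A}$ be a regular matrix, let $\bm{p}$, $\bm{q}$ and $\bm{h}$ be regular vectors, and let $\bm{g}\leq\bm{h}$. Define
\begin{gather*}
\bm{u}=(\bm{q}^{-}\bm{A})^{-},
\qquad
\bm{\eta}=\diag(\bm{u}^{-})\bm{h},
\qquad
\bm{V}=\bm{u}\bm{\eta}^{T}\wedge\bm{h}\bm{e}^{T},
\\
\bm{f}=(\bm{A}\bm{V})^{-}\bm{p},
\qquad
\sigma=\bm{e}^{T}(\bm{\eta}\wedge\bm{f}),
\qquad
\tau=-\bigl((\bm{\eta}\oplus\bm{f})^{-}\bm{e}\bigr),
\\
\bm{y}=\bm{A}\bigl((\sigma\otimes\bm{u})\wedge\bm{h}\bigr),
\qquad
\bm{z}=(-\tau)\otimes\bm{A}\bigl((\tau\otimes\bm{u})\wedge\bm{h}\bigr).
\end{gather*}

Then the minimum in problem \eqref{P} is
$$
\mu=\max\Bigl\{\bigl((\diag(\bm{p}^{-})\diag(\bm{y})\bm{y}\oplus\bm{z})^{-}\bm{p}\bigr)/2,\ \bm{q}^{-}\bm{A}\bm{g}\Bigr\},
$$
and it is attained at $\bm{x}=(\mu\otimes\bm{u})\wedge\bm{h}$.
\end{theorem}

\begin{proof}
The entries of $\bm{\eta}$ are the breakpoints, and column $j$ of $\bm{V}$ is $\bm{x}(\eta_{j})$. Hence $f_{j}=F(\eta_{j})$, and
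$$
\sigma=\max_{j}\min\{\eta_{j},f_{j}\},
\qquad
\tau=\min_{j}\max\{\eta_{j},f_{j}\}.
$$

Since $F$ is nonincreasing and $F(\Delta)=\Delta$, the number $\Delta$ lies between $\eta_{j}$ and $f_{j}$ for every $j$. Therefore $\sigma\leq\Delta\leq\tau$. Each $\eta_{j}$ equals either $\min\{\eta_{j},f_{j}\}\leq\sigma$ or $\max\{\eta_{j},f_{j}\}\geq\tau$, so Lemma~\ref{L-interp} applies.

We have $F_{i}(\sigma)=p_{i}-y_{i}$ and $F_{i}(\tau)+\tau=p_{i}-z_{i}$. Consequently,
$$
2\Delta=\max_{i}\bigl(p_{i}-\max\{2y_{i}-p_{i},z_{i}\}\bigr)
=(\diag(\bm{p}^{-})\diag(\bm{y})\bm{y}\oplus\bm{z})^{-}\bm{p},
$$
and the result follows from Lemma~\ref{L-param}.
\end{proof}

\section{Examples}
\label{S-E}

We illustrate the lower-bound construction and the direct solution on a small matrix.

\subsection{An Instance from the Family}

For $k=2$, we have $\bm{h}=(0,4,20,24)^{T}$ and
$$
\begin{pmatrix}\bm{a}_{00}\\ \bm{a}_{01}\\ \bm{a}_{10}\\ \bm{a}_{11}\end{pmatrix}
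=
\left(\begin{array}{rrrr}
0&-2&-10&-10\\
-5&-8&-10&-10\\
-25&-29&-40&-42\\
-25&-29&-45&-48
\end{array}\right).
$$
The products of these rows with $(0,4,4,4)^{T}$ are $2,-4,-25,-25$, and those with $(0,4,20,20)^{T}$ are $10,10,-20,-25$. By Lemma~\ref{L-rows}, no vector separates both the first two rows and the last two.

Take $\bm{p}=\bm{q}=\bm{e}$, $\bm{g}=\bm{e}$ and
$$
\bm{A}=
\left(\begin{array}{rrrr}
0&0&0&0\\
-5&-8&-10&-10\\
-25&-29&-40&-42
\end{array}\right).
$$
Lemma~\ref{L-value} gives $\mu=20$. The natural combination of \eqref{E-KZ1} and \eqref{E-KZ2} falls short of this value:
$$
\max\{((\bm{A}\bm{u})^{-}\bm{p})/2,\ \bm{q}^{-}\bm{A}\bm{g},\ (\bm{A}\bm{h})^{-}\bm{p}\}
=\max\{25/2,\,0,\,18\}=18.
$$

\subsection{A Constrained Approximation Problem}

Keep $\bm{A}$, $\bm{p}$, $\bm{q}$ and $\bm{g}$, and take $\bm{h}=(0,4,22,24)^{T}$. In Theorem~\ref{T-direct}, we have $\bm{u}=\bm{e}$, $\bm{\eta}=\bm{h}$ and
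$$
\bm{A}\bm{V}=
\left(\begin{array}{rrrr}
0&4&22&24\\
-5&-4&12&14\\
-25&-25&-18&-18
\end{array}\right),
\qquad
\bm{f}=(25,25,18,18)^{T}.
$$
It follows that
$$
\sigma=18,
\qquad
\tau=22,
\qquad
\bm{y}=(18,8,-22)^{T},
\qquad
\bm{z}=(0,-10,-40)^{T}.
$$
Since $\diag(\bm{p}^{-})\diag(\bm{y})\bm{y}\oplus\bm{z}=(36,16,-40)^{T}$, the least approximation error is $\mu=20$. It is attained at $\bm{x}=(0,4,20,20)^{T}$, for which $\bm{A}\bm{x}=(20,10,-20)^{T}$.

\begin{thebibliography}{99}

\bibitem{AKZ19}
S.~Assadi, N.~Karpov, and Q.~Zhang.
Distributed and streaming linear programming in low dimensions.
arXiv:1903.05617, 2019.

\bibitem{BGVW17}
R.~Brijder, F.~Geerts, J.~Van~den Bussche, and T.~Weerwag.
On the expressive power of query languages for matrices.
arXiv:1709.08359, 2017.

\bibitem{B10}
P.~Butkovi\v{c}.
\emph{Max-linear Systems: Theory and Algorithms}.
Springer, London, 2010.

\bibitem{C99}
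T.~M. Chan.
Geometric applications of a randomized optimization technique.
\emph{Discrete Comput. Geom.}, 22:547--567, 1999.

\bibitem{CG76}
R.~A. Cuninghame-Green.
Projections in minimax algebra.
\emph{Math. Program.}, 10:111--123, 1976.

\bibitem{CG79}
R.~A. Cuninghame-Green.
\emph{Minimax Algebra}.
Springer, Berlin, 1979.

\bibitem{DEM26}
M.~Derezi\'{n}ski, E.~N. Epperly, and R.~A. Meyer.
The matrix-vector complexity of $Ax=b$.
arXiv:2602.04842, 2026.

\bibitem{DJW06}
S.~Droste, T.~Jansen, and I.~Wegener.
Upper and lower bounds for randomized search heuristics in black-box optimization.
\emph{Theory Comput. Syst.}, 39:525--544, 2006.

\bibitem{G18}
F.~Geerts.
On the expressive power of linear algebra on graphs.
arXiv:1812.04379, 2018.

\bibitem{K13a}
N.~Krivulin.
Complete solution of a constrained tropical optimization problem with application to location analysis.
arXiv:1311.2795, 2013.

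\bibitem{K13b}
N.~Krivulin.
Extremal properties of tropical eigenvalues and solutions to tropical optimization problems.
arXiv:1311.0442, 2013.

\bibitem{K14a}
N.~Krivulin.
Tropical optimization problems.
In \emph{Advances in Economics and Optimization}, pages 195--214. Nova Science, New York, 2014.
arXiv:1408.0313.

\bibitem{K14b}
N.~Krivulin.
Algebraic solutions of tropical optimization problems.
arXiv:1406.1777, 2014.

\bibitem{K17}
N.~Krivulin.
Complete algebraic solution of multidimensional optimization problems in tropical semifield.
arXiv:1706.00643, 2017.

\bibitem{KZ13}
N.~Krivulin and K.~Zimmermann.
Direct solutions to tropical optimization problems with nonlinear objective functions and boundary constraints.
In \emph{Mathematical Methods and Optimization Techniques in Engineering}, pages 86--91. WSEAS Press, 2013.
arXiv:1311.2311.

\bibitem{NY83}
A.~S. Nemirovsky and D.~B. Yudin.
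\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{SWYZ19}
X.~Sun, D.~P. Woodruff, G.~Yang, and J.~Zhang.
Querying a matrix through matrix-vector products.
arXiv:1906.05736, 2019.

\bibitem{Z84}
K.~Zimmermann.
Some optimization problems with extremal operations.
\emph{Math. Program. Study}, 22:237--251, 1984.

\end{thebibliography}

\end{document}
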